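\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}

\title{A Short Proof of Uniformly Valid Inference\\ Under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
Constraints on a parameter make the distribution of a likelihood ratio statistic depend on the shape of the parameter space near the true value. \citet{Fry} proved that a conditional likelihood ratio test built from a one-step estimator nevertheless controls asymptotic size uniformly over any compact parameter space, once an arbitrarily small constant is added to its critical value. I give a short proof of this theorem under the same assumptions. At each sample size the test is compared with an exact Gaussian test that uses the same constraint set, and the comparison comes down to the triangle inequality and Markov's inequality. No limit of sets is taken, the statistic is not truncated, and no continuity property of the critical value is needed. The companion results for the Wald and Lagrange Multiplier tests and for high-dimensional nuisance parameters are also proved. An example shows that the added constant cannot be dropped.
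\end{abstract}

\section{Introduction}\label{s:intro}

When the true parameter lies on the boundary of the parameter space, the limit distribution of a constrained estimator reflects the local geometry of that space \citep{Geyer,Andrews99}. \citet{Ketz} showed that one Newton step from the constrained estimate restores asymptotic normality, both at the boundary and near it. He combined this quasi-unconstrained estimator with the conditioning idea of \citet{Moreira} to obtain a Conditional Likelihood Ratio (CLR) test for subvectors that is uniformly valid over products of intervals. \citet{Fry} removed the product structure. His main theorem states that, over an arbitrary compact parameter space, the CLR test controls asymptotic size uniformly if any fixed $\epsilon>0$ is added to its critical value. He also shows that the Wald and Conditional Lagrange Multiplier (CLM) tests are equivalent and uniformly asymptotically similar, and that these conclusions survive orthogonalization with respect to a high-dimensional nuisance parameter. Here I reprove these results. The new part is the argument for the CLR test, which is where the difficulty lies.

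The difficulty is that the local parameter space $\sqrt n(\Theta-\theta_n)$ need not settle down as $n$ grows, while the critical value is a random quantile of a distribution that may have atoms and gaps. \citet{Fry} responds by constructing a limit problem. A diagonal argument extracts a subsequence along which the local parameter space and its null slice both converge in the Painlev\'e--Kuratowski sense. A lemma shows that infima of quadratic forms converge along with the sets. The conditional quantiles are then shown to be lower semicontinuous under this convergence, and the proof ends with an almost sure representation, Fatou's lemma and a theorem of \citet{ACG}.

The other established route to the validity of conditional tests is that of \citet[Theorem~1]{AM}, from whom \citet{Fry} takes the constant $\epsilon$; see \citet{AL} for a recent use, and \citet{AS} for a related adjustment. One truncates the statistic so that it is bounded and Lipschitz, proves that the conditional quantile of the truncated statistic is Lipschitz too, passes to the Gaussian model in the bounded Lipschitz metric, and accounts for the truncation. Both routes therefore require a study of the critical value as a function of the conditioning variables.

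That study can be skipped. For each $n$, consider an oracle who observes an exactly Gaussian estimator with known variance and who faces the \emph{same} set $\sqrt n(\Theta-\theta_n)$. The oracle's conditional $p$-value is valid whatever that set looks like. Since the set contains the origin, the triangle inequality makes the actual statistics close to the oracle's, with an error bound that does not involve the set. The constant $\epsilon$ absorbs the error, so that when the actual test rejects, the oracle's $p$-value is at most $\alpha+o_p(1)$. This proves the theorem.

Several ingredients are borrowed. The normality of the estimator is Theorem~1 of \citet{Ketz}, and the cancellation behind the equivalence of the Wald and CLM tests appears in \citet{Ketz} and \citet{Fry}. Reducing uniformity to drifting sequences is standard \citep{ACG}. I include the few lines that each of these needs. Comparing a feasible test with an exact one is a familiar device for randomization tests: \citet{CRS} do it through an almost sure representation, under a condition on ties, and \citet{Toulis} uses such a comparison to obtain finite-sample bounds. Beyond elementary probability, the only result that I use without proof is Skorokhod's representation theorem, which the proof of \citet{Fry} also uses.

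Section~\ref{s:model} sets out the estimator and the assumptions. Section~\ref{s:low} states the size results, and Section~\ref{s:high} carries them to the high-dimensional setting. Propositions~\ref{p:wald}, \ref{p:clr} and~\ref{p:high} have the same numbers as their counterparts in \citet{Fry}. Section~\ref{s:zero} shows that the main theorem is false for $\epsilon=0$. All proofs are in Appendix~A.

\section{Model and Estimator}\label{s:model}

The distribution of a sample of size $n$ is determined by $\gamma=(\theta,\omega)$, where $\theta$ is to be estimated and $\omega$ collects everything else. The assumptions are those of \citet{Fry}, in shorter notation.

\begin{assumption}\label{A1}
The set $\Gamma=\{(\theta,\omega):\theta\in\Theta,\ \omega\in\Omega(\theta)\}$ is compact. Here $\Theta$ is a nonempty compact subset of $\R^J$, and the sets $\Omega(\theta)$ lie in a common compact metric space.
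\end{assumption}

A \emph{convergent sequence} will mean a sequence $\gamma_n=(\theta_n,\omega_n)\in\Gamma$ with a limit $\gamma^*\in\Gamma$. Along such a sequence, the sample of size $n$ is drawn under $\gamma_n$, and all limits may depend on $\gamma^*$.

Let $\hat\theta\in\Theta$ be an approximate minimizer of a sample criterion $\hat Q$. Write $g_n=D\hat Q(\theta_n)$ and $H_n=D^2\hat Q(\theta_n)$ for its generalized derivatives at the true value. Write $\hat g$ and $\hat H$ for the corresponding derivatives at $\hat\theta$, possibly computed numerically, and $\hat V$ for a symmetric estimate of the variance of $\sqrt n\,g_n$. The quasi-unconstrained estimator and its variance estimate are
\begin{equation}\label{e:que}
 \tilde\theta=\hat\theta-\hat H^{-1}\hat g,
 \qquad
 \hat\Sigma=\hat H^{-1}\hat V(\hat H^{-1})'.
\end{equation}

\begin{assumption}\label{A2}
Along every convergent sequence:
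\begin{enumerate}
\item $\sqrt n(\hat\theta-\theta_n)=O_p(1)$.
\item $\sqrt n\,g_n\Rightarrow N(0,V)$ for a positive definite $V$.
\item $H_n\pto H$ for a symmetric nonsingular $H$.
\item $\hat g=g_n+H_n(\hat\theta-\theta_n)+o_p(n^{-1/2})$ and $\hat H=H_n+o_p(1)$.
\item $\hat V\pto V$.
\end{enumerate}
\end{assumption}

If $\hat H$ is singular or $\hat V$ is not positive definite, set $(\tilde\theta,\hat\Sigma)=(\hat\theta,I_J)$. The probability of this event vanishes uniformly over $\Gamma$ (see Appendix~A), so any other convention gives the same asymptotic results.

\begin{proposition}[\citealp{Ketz}]\label{p:normal}
Under Assumption~\ref{A2}, along every convergent sequence,
\begin{equation}\label{e:normal}
 \sqrt n(\tilde\theta-\theta_n)\Rightarrow N(0,\Sigma)
 \qquad\text{and}\qquad
 \hat\Sigma\pto\Sigma,
\end{equation}
where $\Sigma=H^{-1}V(H^{-1})'$ is positive definite.
\end{proposition}

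The size results use Assumption~\ref{A2} only through \eqref{e:normal}.

\section{Low-Dimensional Setting}\label{s:low}

Split $\theta$ into a parameter of interest $\beta\in\R^K$ followed by a nuisance parameter $\delta\in\R^L$, and partition $\tilde\theta$ and $\hat\Sigma$ accordingly. The null hypothesis is $\beta=\beta_0$, and $\Theta_0=\{\theta\in\Theta:\beta=\beta_0\}$ is the null set. For a nonempty $C\subseteq\R^J$ and a point $t\in\R^J$, let
\[
 q_C(t)=\inf_{\theta\in C}\,n(t-\theta)'\hat\Sigma^{-1}(t-\theta),
\]
and put
\[
 CLM(t)=q_{\Theta_0}(t),\qquad CLR(t)=q_{\Theta_0}(t)-q_\Theta(t).
\]
The observed statistics are $CLM(\tilde\theta)$ and $CLR(\tilde\theta)$. Their reference distributions come from redrawing $\tilde\beta$ under the null while holding $X_n=\tilde\delta-\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}\tilde\beta$ fixed. That is, given the data, let
\begin{equation}\label{e:draw}
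 \beta^\dagger\sim N(\beta_0,\hat\Sigma_{\beta\beta}/n),
 \qquad
 \theta^\dagger=
 \begin{pmatrix}\beta^\dagger\\
 X_n+\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}\beta^\dagger\end{pmatrix}.
\end{equation}
Write $P^*$ for probability over this draw alone. Fix $\alpha\in(0,1)$ and let $cv_{1-\alpha}(Y)=\inf\{c:P^*(Y\le c)\ge1-\alpha\}$. With $\chi^2_{K,1-\alpha}$ denoting the chi-squared quantile, the three tests reject when
\begin{align*}
 \text{Wald:}&\quad n(\tilde\beta-\beta_0)'\hat\Sigma_{\beta\beta}^{-1}(\tilde\beta-\beta_0)>\chi^2_{K,1-\alpha},\\
 \text{CLM:}&\quad CLM(\tilde\theta)>cv_{1-\alpha}\bigl(CLM(\theta^\dagger)\bigr),\\
 \text{CLR:}&\quad CLR(\tilde\theta)>cv_{1-\alpha}\bigl(CLR(\theta^\dagger)\bigr)+\epsilon.
\end{align*}
For a given test, let $CP_n(\gamma)$ be the probability under $\gamma$ that the true value of $\beta$ is not rejected, and define
\[
 AsySz=\liminf_{n\to\infty}\inf_{\gamma\in\Gamma}CP_n(\gamma),
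 \qquad
 AsyMaxCP=\limsup_{n\to\infty}\sup_{\gamma\in\Gamma}CP_n(\gamma).
\]

\begin{proposition}[Wald and CLM tests; \citealp{Fry}]\label{p:wald}
The Wald and CLM tests make the same decision. Under Assumptions~\ref{A1} and~\ref{A2}, both have $AsySz=AsyMaxCP=1-\alpha$.
\end{proposition}

To see why, standardize the estimation error by the Cholesky factor of $\hat\Sigma$, and call the result $(U_n,W_n)\in\R^K\times\R^L$. The draw \eqref{e:draw} replaces $U_n$ with a fresh standard normal vector and leaves $W_n$ alone. The Wald statistic is $|U_n|^2$, and the CLM statistic adds to it a term that the draw does not change.

The main theorem is the following.

\begin{proposition}[CLR test; \citealp{Fry}]\label{p:clr}
Under Assumptions~\ref{A1} and~\ref{A2}, the CLR test has $AsySz\ge1-\alpha$ for every fixed $\epsilon>0$.
\end{proposition}

The proof works with the gap $\hat G_n=CLR(\tilde\theta)-CLR(\theta^\dagger)$ between the observed and the redrawn statistic. Let $G_n$ be the same gap for the oracle, whose exact $p$-value is $P^*(G_n\le0)$. Rejection forces $P^*(\hat G_n\le\epsilon)\le\alpha$, and hence
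\[
 P^*(G_n\le0)\le\alpha+P^*(\hat G_n-G_n>\epsilon).
\]
It is therefore enough to couple the two experiments so that $\hat G_n-G_n\to0$. Neither gap has to converge, which is why the local parameter spaces do not have to converge either.

\section{High-Dimensional Setting}\label{s:high}

Suppose now that the criterion also depends on a parameter $\psi$ whose dimension grows with $n$, while $J$ stays fixed. \citet{Fry} then bases the estimator on the Neyman orthogonal sample score
\[
 \hat M(\theta,\psi,\eta)=\widehat{D_\theta\hat Q}(\theta,\psi)-\eta\,\widehat{D_\psi\hat Q}(\theta,\psi)\in\R^J,
\]
where $\eta$ is the orthogonalizing matrix. The true values $(\psi_n,\eta_n)$ are absorbed into $\omega_n$, and $(\hat\psi,\hat\eta)$ are their estimates. Redefine
\begin{equation}\label{e:high}
\begin{aligned}
 g_n&=\hat M(\theta_n,\psi_n,\eta_n),&\qquad H_n&=\partial_\theta\hat M(\theta_n,\psi_n,\eta_n),\\
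 \hat g&=\hat M(\hat\theta,\hat\psi,\hat\eta),& \hat H&=\partial_\theta\hat M(\hat\theta,\hat\psi,\hat\eta).
\end{aligned}
\end{equation}
The estimator and variance estimate of \citet{Fry} are given by \eqref{e:que} with $(\hat H'\hat H)^{-1}\hat H'$ in place of $\hat H^{-1}$. These two matrices coincide because $\hat H$ is square.

\begin{assumption}\label{A3}
The five conditions of Assumption~\ref{A2} hold for the quantities in \eqref{e:high}, except that the nonsingular matrix $H$ need not be symmetric.
\end{assumption}

\begin{proposition}[Orthogonalized estimator; \citealp{Fry}]\label{p:high}
Under Assumptions~\ref{A1} and~\ref{A3}, the conclusions of Propositions~\ref{p:normal}, \ref{p:wald} and~\ref{p:clr} hold for the orthogonalized estimator.
\end{proposition}

\begin{remark}[Choice of the feasible set]
The only property of the feasible set used in analyzing the statistics is that it contains the true value. The statistics may thus be computed with any nonrandom sets $\Theta_n$ that have this property, whether or not they are closed or bounded. For example, if $(\theta,\psi)$ is known to lie in a joint constraint set $\mathcal S_n$, then $\Theta_n$ may be the projection of $\mathcal S_n$ onto the $\theta$ coordinates.
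\end{remark}

\section{Size Without the Adjustment}\label{s:zero}

\citet{Fry} cautions that the unadjusted critical value might not control size. The next result confirms this, so no proof of Proposition~\ref{p:clr} can dispense with $\epsilon$. It is not used elsewhere in the paper.

\begin{proposition}\label{p:zero}
There is a model with $K=L=1$ that satisfies Assumptions~\ref{A1} and~\ref{A2} and in which, for every $\alpha\in(0,1/2]$, the CLR test with $\epsilon=0$ has $AsySz\le1-2\alpha$.
\end{proposition}

The parameter space in the example is a sequence of points that alternate between the two sides of the line $\beta=0$. The unadjusted test is then essentially one-sided, and the side depends on which point is nearest to $\tilde\delta$. A change of order $o(n^{-1/2})$ in $\tilde\delta$, which Assumption~\ref{A2} permits, is enough to make that side agree with the sign of $\tilde\beta$.

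\section{Discussion}\label{s:disc}

Uniform validity of the CLR test rests on three facts: the estimator is asymptotically normal, the feasible set contains the truth, and a conditional Gaussian $p$-value is valid for any statistic. The local geometry of $\Theta$ matters for power and for similarity, but it plays no part in the size bound. I have not revisited the verification of the high-level assumptions in particular models, which \citet{Fry} carries out for correlated random coefficients and for monotone treatment effects. The example in Section~\ref{s:zero} uses a nonconvex parameter space and a deliberately perturbed estimator. It does not decide whether $\epsilon=0$ is safe when $\Theta$ is convex.

\section*{Appendix A. Proofs of the Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\def\theHequation{A.\arabic{equation}}

\noindent\textbf{Notation and a reduction.}
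I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $(u,w)$ for the column vector that stacks $u$ on $w$.

Under Assumption~\ref{A1} it suffices to work along convergent sequences. Precisely, if functions $f_n:\Gamma\to\R$ satisfy $\limsup_n f_n(\gamma_n)\le0$ along every convergent sequence, then $\limsup_n\sup_\Gamma f_n\le0$. Otherwise $f_{n_k}(\gamma_{n_k})>c>0$ for some $n_k\uparrow\infty$ and $\gamma_{n_k}\in\Gamma$. By compactness we may assume that $\gamma_{n_k}\to\gamma^*$, and setting $\gamma_n=\gamma^*$ at all other indices gives a contradiction.

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p:normal}}

\begin{proof}
Since $\hat H\pto H$ and $\hat V\pto V$, the probability that $\hat H$ is singular or $\hat V$ is not positive definite tends to zero. (Under Assumption~\ref{A1} it does so uniformly, by the reduction.) Outside that event, parts 1, 3 and 4 of Assumption~\ref{A2} give
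\[
 \sqrt n(\tilde\theta-\theta_n)
 =\underbrace{(I_J-\hat H^{-1}H_n)}_{o_p(1)}\,
  \underbrace{\sqrt n(\hat\theta-\theta_n)}_{O_p(1)}
  -\hat H^{-1}\sqrt n\,g_n+o_p(1).
\]
Parts 2 and 5 and Slutsky's theorem now yield \eqref{e:normal}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{p:wald}}

\begin{proof}
Take any $\theta_n\in\Theta_0$. Factor $\hat\Sigma=R_nR_n'$, where $R_n$ belongs to the set $\mathcal L$ of lower triangular matrices with positive diagonal. Say that $t\in\R^J$ has \emph{coordinates} $(u,w)\in\R^K\times\R^L$ if $t=\theta_n+n^{-1/2}R_n(u,w)$. In that case
\begin{equation}\label{e:q}
 q_C(t)=\inf_{s\in\sqrt n(C-\theta_n)}\bigl|(u,w)-R_n^{-1}s\bigr|^2.
\end{equation}

Let $(U_n,W_n)$ be the coordinates of $\tilde\theta$. If $R_{11}$ and $R_{21}$ are the two left-hand blocks of $R_n$, then
\[
 \hat\Sigma_{\beta\beta}=R_{11}R_{11}',\qquad
 \hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}=R_{21}R_{11}^{-1},\qquad
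 \tilde\beta=\beta_0+n^{-1/2}R_{11}U_n.
\]
So the Wald statistic is $|U_n|^2$, and we may take $\beta^\dagger=\beta_0+n^{-1/2}R_{11}\xi$ with $\xi\sim N(0,I_K)$ independent of the data. By \eqref{e:draw}, $\theta^\dagger-\tilde\theta=n^{-1/2}R_n(\xi-U_n,0)$. Thus $\theta^\dagger$ has coordinates $(\xi,W_n)$.

When $C=\Theta_0$, the first $K$ entries of each $s$ in \eqref{e:q} vanish, and by triangularity so do those of $R_n^{-1}s$. Hence
\begin{equation}\label{e:clm}
 CLM(\tilde\theta)=|U_n|^2+a_n,\qquad CLM(\theta^\dagger)=|\xi|^2+a_n,
\end{equation}
where $a_n$ is finite and depends on the data only through $(W_n,R_n)$. This term cancels from the rejection rule, which becomes the Wald rule $|U_n|^2>\chi^2_{K,1-\alpha}$.

Now let $\theta_n$ be the true value along a convergent sequence, with $\beta_0=\beta_n$. The Cholesky factor is continuous, so \eqref{e:normal} gives
\begin{equation}\label{e:weak}
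 (U_n,W_n,R_n)\Rightarrow(U,W,R),
\end{equation}
where $U\sim N(0,I_K)$ and $W\sim N(0,I_L)$ are independent and $R\in\mathcal L$ is the nonrandom factor of $\Sigma$. Therefore $CP_n(\gamma_n)\to1-\alpha$. Apply the reduction to $f_n=|CP_n-(1-\alpha)|$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{p:clr}}

\begin{proof}
Fix a convergent sequence, let $\beta_0=\beta_n$, and keep the notation of the preceding proof. With $S_n=\sqrt n(\Theta-\theta_n)$, define for $A\in\mathcal L$
\[
 d_n(z,A)=\inf_{s\in S_n}|z-A^{-1}s|,
 \qquad
 T_n(u,w,A)=|u|^2-d_n\bigl((u,w),A\bigr)^2.
\]
By \eqref{e:q} and \eqref{e:clm}, the term $a_n$ cancels again, and the test rejects exactly when
\begin{equation}\label{e:reject}
 T_n(U_n,W_n,R_n)>cv_{1-\alpha}\bigl(T_n(\xi,W_n,R_n)\bigr)+\epsilon.
\end{equation}

\emph{Step 1: the triangle inequality.}
Because $0\in S_n$, we have $d_n(z,A)\le|z|$, and the infimum may be restricted to those $s$ with $|A^{-1}s|\le2|z|$. Applying the triangle inequality to
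\[
 y-B^{-1}s=(z-A^{-1}s)+(y-z)+(I_J-B^{-1}A)A^{-1}s
\]
for such $s$ gives, for all $y,z\in\R^J$ and $A,B\in\mathcal L$,
\[
 d_n(y,B)-d_n(z,A)\le|y-z|+2|z|\,\|I_J-B^{-1}A\|.
\]
The right side is free of $n$, and the roles of $(y,B)$ and $(z,A)$ can be exchanged. Together with $0\le d_n(z,A)\le|z|$, this shows that each $T_n$ is continuous and that
\begin{equation}\label{e:stable}
 T_n(v_n)-T_n(v)\to0
 \quad\text{whenever } v_n\to v\text{ in }\R^K\times\R^L\times\mathcal L.
\end{equation}

\emph{Step 2: the coupling.}
Skorokhod's theorem \citep[Theorem~6.7]{Billingsley} states that if $Y_n\Rightarrow Y$ in a separable metric space, then copies of $Y_n$ and $Y$ can be defined on one probability space so that $Y_n\to Y$ almost surely. The probability of \eqref{e:reject} depends only on the law of $(U_n,W_n,R_n)$, so we may assume that the convergence in \eqref{e:weak} is almost sure. Take $\xi$ independent of all these variables, with $P^*$ still denoting probability over $\xi$ alone. Put
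\[
 \hat G_n=T_n(U_n,W_n,R_n)-T_n(\xi,W_n,R_n),
 \qquad
 G_n=T_n(U,W,R)-T_n(\xi,W,R).
\]
By \eqref{e:stable}, $\hat G_n-G_n\to0$ almost surely.

\emph{Step 3: the exact $p$-value.}
Let $p_n=P^*(G_n\le0)$. Given $W$, the variables $T_n(U,W,R)$ and $T_n(\xi,W,R)$ have the same law $\mu$, and $p_n$ is the value of $\mu[x,\infty)$ at $x=T_n(U,W,R)$. For $a>0$, the set $\{x:\mu[x,\infty)\le a\}$ is an increasing union of half-lines of $\mu$-measure at most $a$. Hence $P(p_n\le a)\le a$.

If the test rejects, then by \eqref{e:reject} the inequality $\hat G_n\le\epsilon$ requires $T_n(\xi,W_n,R_n)$ to be strictly above its $1-\alpha$ quantile. So on the rejection event
\[
 p_n\le P^*(\hat G_n\le\epsilon)+P^*(\hat G_n-G_n>\epsilon)
     \le\alpha+P^*(\hat G_n-G_n>\epsilon).
\]
For any $\tau>0$, rejection therefore implies that $p_n\le\alpha+\tau$ or that $P^*(\hat G_n-G_n>\epsilon)>\tau$. By Markov's inequality,
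\[
 1-CP_n(\gamma_n)\le\alpha+\tau+\tau^{-1}P(\hat G_n-G_n>\epsilon).
\]
The last term tends to zero by Step~2. Let $n\to\infty$ and then $\tau\downarrow0$, and apply the reduction to $f_n=1-\alpha-CP_n$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{p:high}}

\begin{proof}
The proof of Proposition~\ref{p:normal} uses neither the symmetry of $H$ nor the way in which $g_n$, $H_n$, $\hat g$ and $\hat H$ are constructed. So \eqref{e:normal} holds under Assumption~\ref{A3}. The proofs of Propositions~\ref{p:wald} and~\ref{p:clr} use only \eqref{e:normal} and Assumption~\ref{A1}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{p:zero}}

\begin{proof}
For each integer $k\ne0$ let $b_k=(-1)^k/(20k^4)$, and take the compact set
\[
 \Theta=\{(0,0)\}\cup\{(b_k,1/k):k\ne0\}.
\]
Let $\omega$ take a single value, and let $\bar Y$ be the mean of $n$ independent $N(\theta,I_2)$ observations. On the event $E_n=\{\bar Y_1\ne0,\ 0<|\bar Y_2|\le n^{-1/3}\}$, let $k$ be the unique integer with the sign of $\bar Y_2$ such that
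\[
 0\le|k|-1/|\bar Y_2|<2\qquad\text{and}\qquad b_k\bar Y_1>0,
\]
and put $\check Y=(\bar Y_1,1/k)$. Then $|\check Y-\bar Y|\le2\bar Y_2^2\le2n^{-2/3}$. Outside $E_n$, put $\check Y=\bar Y$.

Use $\hat Q(\theta)=|\check Y-\theta|^2/2$ with exact derivatives and $\hat V=I_2$, and let $\hat\theta$ be a point of $\Theta$ nearest to $\check Y$, with ties broken lexicographically. Along every sequence, $\sqrt n(\check Y-\theta_n)\Rightarrow N(0,I_2)$ and $|\hat\theta-\theta_n|\le2|\check Y-\theta_n|$. So Assumptions~\ref{A1} and~\ref{A2} hold, with $\tilde\theta=\check Y$ and $\hat\Sigma=I_2$.

If $|b|\le1$, the point of $\Theta$ nearest to $(b,1/k)$ is $(b_k,1/k)$. To check this, take $j\ne k$, allowing $j=\infty$ to stand for the origin, and let $m=\min(|j|,|k|)$. Then $|1/j-1/k|\ge1/(2m^2)$, so
\[
 \bigl|(b-b_j)^2-(b-b_k)^2\bigr|=|b_j-b_k|\,|2b-b_j-b_k|
 \le\frac{0.21}{m^4}<\Bigl(\frac1j-\frac1k\Bigr)^2,
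\]
as required.

Now let the true value be $\theta=(0,0)$ and test $\beta=0$, so that $\Theta_0=\{(0,0)\}$. For $|b|\le1$,
\[
 CLR\bigl((b,1/k)\bigr)=n\bigl(2b_kb-b_k^2+k^{-2}\bigr).
\]
With probability tending to one, $E_n$ occurs and $|\bar Y_1|\le1$. In that case $\tilde\theta=(\bar Y_1,1/k)$, $\theta^\dagger=(n^{-1/2}\xi,1/k)$, and $b_k$ has the sign of $\bar Y_1$. With $\Phi$ the standard normal distribution function, it follows that
\[
 P^*\bigl(CLR(\theta^\dagger)\ge CLR(\tilde\theta)\bigr)
 \le\Phi\bigl(-\sqrt n\,|\bar Y_1|\bigr)+2\Phi(-\sqrt n).
\]
Whenever the left side is strictly below $\alpha$, the $1-\alpha$ quantile of $CLR(\theta^\dagger)$ is strictly below $CLR(\tilde\theta)$, and the unadjusted test rejects. On the right side, the first term is uniform on $(0,1/2)$ and the second tends to zero. The rejection probability thus has lower limit at least $2\alpha$.
\end{proof}

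\end{document}
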